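\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\mm}{\mathsf m}
\newcommand{\cost}{\mathrm{Cost}}
\DeclareMathOperator{\diag}{diag}

\title{Stein Moment Matching as a Brouwer Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of Stein variational gradient descent (SVGD) integrate a family of
test functions exactly, whichever algorithm finds them. This led Liu and Wang (2018) to
propose solving the fixed point equation by faster numerical methods with convergence
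guarantees. We prove a lower bound that limits this program for the Gaussian RBF kernel.
With $n\ge3$ particles in $\R^d$ and any fixed bandwidth, every randomized algorithm needs
$\Omega(\eps^{-(d-n^2+n-1)})$ evaluations of the target and its derivatives to find an
$\eps$-approximate fixed point that has not collapsed onto two points. Tabulating the
score on a grid takes $O(\eps^{-d})$ evaluations. For every $n\ge 3$ and all sufficiently
small bandwidths, the exponent is also at least $(d-6)/4$. The hard targets are strongly
log-concave, are as close to the standard Gaussian as we like, and have exact fixed points
with $n$ distinct particles. In contrast, $O(\eps^{-2})$ evaluations suffice with two
particles, or with the linear kernel.
\end{abstract}

\section{Introduction}

An approximate inference method replaces integration by some other computational problem,
and is useful to the extent that the new problem is easier. Variational inference replaces
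it by optimization, where gradient descent finds an $\eps$-stationary point of a smooth
objective in $O(\eps^{-2})$ steps. Solving a general system of equations is much more
expensive: approximating a Brouwer fixed point in dimension $d$ takes $\eps^{-\Theta(d)}$
function evaluations \citep{hpv,chenteng}. For a method defined by a system of equations,
it matters which of these two problems it resembles.

Stein variational gradient descent (SVGD) \citep{lw16} approximates a density
$p\propto e^{-V}$ on $\R^d$ by particles $X=(x_1,\dots,x_n)$ that move along the field
\begin{equation}\label{eq:phi}
\phi_X(y)=\frac1n\sum_{j=1}^n\big[-\nabla V(x_j)\,k(x_j,y)+\nabla_{x_j}k(x_j,y)\big],
\end{equation}
where $k$ is a positive definite kernel. \citet{lw18} showed that the equations
$\phi_X(x_i)=0$ are moment matching conditions. Since their guarantees apply to any
solution, they suggested that the SVGD iteration could be exchanged for faster solvers
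that provably converge.

However, little is known about the cost of solving these equations. The finite-particle
theory bounds the Stein discrepancy by a quantity that decreases with $n$ \citep{shi},
of order $n^{-1/2}$ for time averages \citep{bbg,lgln}. Such bounds do not drive the
residual to zero when $n$ is fixed. Convergence at fixed $n$ is understood for linear
kernels and Gaussian targets, where the dynamics close on the first two moments
\citep{lgbp,bbk}. We know of no lower bound that applies to all solvers.

\medskip\noindent\textbf{Our Results}~~
We count the evaluations of $V$ and its derivatives needed to reach
$\max_i|\phi_X(x_i)|\le\eps$, as $\eps\to0$. Putting all particles at the mode solves the
equations trivially, so some spread must be required. We find that the problem changes
character as soon as three different locations are required.

\emph{i}) With two particles and the Gaussian RBF kernel, or with $n\ge d+1$ particles and
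the linear kernel, $O(\eps^{-2})$ evaluations suffice. This part is elementary.

\emph{ii}) With $n\ge3$ particles and the RBF kernel of any fixed bandwidth, the number of
evaluations satisfies
\[
c\,\eps^{-(d-n^2+n-1)}\ \le\ \cost(\eps)\ \le\ C\,\eps^{-d}.
\]
For three particles the optimal exponent therefore lies between $d-7$ and $d$, and the
upper bound comes from exhaustive search. For every $n\ge3$, including $n$ much larger than
$d$, we also prove $\cost(\eps)\ge c\,\eps^{-(d-6)/4}$ at all sufficiently small
bandwidths. The lower bounds hold for randomized algorithms that see derivatives of all
orders, and for targets with $\|\nabla^2V-I\|\le\eta$, for any fixed $\eta>0$.

\medskip
Hiding a solution at the end of a long path is the method of \citet{hpv}, and we reduce
from the path problem of \citet{chenteng}. The closest results in machine learning are the
exponential query lower bounds for min-max optimization \citep{dsz,bcch}. In those works
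the adversary designs the whole map, or a joint objective of all the variables. Here the
interaction between particles is prescribed, and the adversary chooses only one almost
quadratic function, shared by all particles. Moreover, SVGD has many fixed points, which
are not known explicitly, and all those with three or more locations must be hidden at
once.

Our hard targets can be sampled to total variation error $\eps$ with a number of
evaluations polynomial in $d$ and $\log(1/\eps)$ \citep{dcwy}. At high accuracy, then,
matching the RBF Stein moments is much harder than the inference problem it is meant to
solve.

\section{Background}

We recall the moment matching property, fix the model of computation, and state the lower
bound from which we reduce. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for
the operator norm. Unless the linear kernel is named, the kernel is
$k(x,y)=\exp(-|x-y|^2/2h^2)$ with a fixed bandwidth $h>0$. The positive constants $c,C$ may
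change from line to line, and never depend on $\eps$ or on the path instances defined
below.

\paragraph{Moment Matching}
By Stein's identity, the function
$f_i(x)=-\nabla V(x)k(x,x_i)+\nabla_xk(x,x_i)$ has $\E_pf_i=0$. Its average over the
particles is $\phi_X(x_i)$. A fixed point thus integrates exactly the span of the constants
and the coordinates of the $f_i$, which \citet{lw18} call the Stein matching set. We call
$X$ an \emph{$\eps$-fixed point} if $\max_i|\phi_X(x_i)|\le\eps$, that is, if each $f_i$ is
integrated with error at most $\eps$.

\paragraph{Query Complexity}
Let $\|f\|_*=\sup_x\max\{|\nabla f(x)|,\|\nabla^2f(x)\|\}$ and $V_0(x)=|x|^2/2$. For
$0<\eta\le1/2$, our potentials form the class
\[
\V_\eta=\{V\in C^\infty(\R^d):\ \|V-V_0\|_*\le\eta\}.
\]
A query at $x$ returns $V$ and all its derivatives at $x$. Computation between queries is
free. A configuration is \emph{spread} if three of its particles are at mutual distances
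greater than $\sqrt\eps$. We define $\cost(\eps)$ as the least number of queries with which
a randomized algorithm outputs a spread $\eps$-fixed point with probability at least $1/2$,
for every $V\in\V_\eta$ that has a spread exact fixed point.

\paragraph{Finding the End of a Path}
A \emph{path instance} is a directed subgraph of the grid $\{0,\dots,L\}^\ell$ made of one
directed path starting at the origin and any number of directed cycles. These are
vertex-disjoint, and no edge is used in both directions. A query at a vertex returns its
incoming and outgoing edges. The last vertex of the path is the \emph{sink}.

\begin{thm}[\citealp{chenteng}, Theorems 2.6 and 3.1]\label{thm:ct}
For each $\ell\ge2$ there is $c_\ell>0$ such that, for all large $L$, a randomized
algorithm that finds the sink of every path instance needs at least $c_\ell L^{\ell-1}$
queries in expectation on some instance.
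\end{thm}

In their formulation the path starts at a known vertex on a face of the grid. Adding one
layer to the grid and a known initial segment gives the form above. Since the sink can be
verified with one query, the bound also holds, with another constant, for algorithms that
succeed with probability $1/2$.

\section{Moment Matching as a Brouwer Problem}

Section~\ref{sec:sites} rewrites the fixed point equation so that the target and the kernel
appear separately. Section~\ref{sec:easy} treats two cases that reduce to optimization.
Section~\ref{sec:hard} states the lower bound, and Section~\ref{sec:soft} presents the two
constructions behind it. The proofs are in the appendices.

\subsection{Fixed Points and Their Sites}\label{sec:sites}

Particles may coincide. We describe a configuration by its distinct \emph{sites}
$X=(x_1,\dots,x_r)$ and their multiplicities $m=(m_1,\dots,m_r)$, up to relabeling. Let
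$K=[k(x_i,x_j)]_{ij}$, which is positive definite, and let $\mm=\diag(m)$ and
$D=\diag(Km)$. Matrices of size $r$ act on $(\R^d)^r$ blockwise. Define
\begin{equation}\label{eq:R}
W=h^{-2}(\mm^{-1}K^{-1}D-I),\qquad R(X)=WX,\qquad
\Psi_V(X)=\big(\nabla V(x_i)-R_i(X)\big)_{i=1}^r .
\end{equation}
Then \eqref{eq:phi} reads $n\phi_X(x_i)=-(K\mm\Psi_V(X))_i$, so the fixed points are the
zeros of $\Psi_V$. The map $R$ is real analytic on configurations of distinct sites and does
not involve $V$. It commutes with rotations, and it is invariant under translations because
$W\mathbf 1=0$.

We will use the linearization
\[
A=\partial_XR,\qquad H=\diag(\nabla^2V(x_1),\dots,\nabla^2V(x_r)),\qquad
M=H-A,\qquad G=M^{-1}.
\]
If $\nabla V$ is shifted by a small vector $b$ near $x_j$, the site $x_i$ of a fixed point
moves by $-G_{ij}b$ to first order. We call the $d\times d$ block $G_{ii}$ the
\emph{response} of site $i$.

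All $\eps$-fixed points with $\eps\le1$, of all $V\in\V_{1/2}$, have their particles in one
ball $\mathcal B$. Indeed, $\nabla V$ is $2$-Lipschitz, $k(x_i,x_i)=1$ and
$k(x,y)|x-y|\le h$, so \eqref{eq:phi} gives $|\nabla V(x_i)|\le n(\eps+h^{-1}+2h)$.

\subsection{Two Particles and Linear Features Are Easy}\label{sec:easy}

With one particle, SVGD is gradient descent on $V$. In two further cases its fixed points
can be found by descending a smooth objective.

\begin{thm}\label{thm:easy}
Let $V\in\V_{1/2}$ and $0<\eps\le1$.

1) For $n=2$ and the RBF kernel, an $\eps$-fixed point with $|x_1-x_2|\ge c$ can be found
with $C\eps^{-2}$ queries, where $c$ and $C$ depend only on $h$.

2) For $n\ge d+1$ and $k(x,y)=1+x^\top y$, an $\eps$-fixed point whose empirical covariance
is at least $cI$ can be found with $C\eps^{-2}$ queries, where $c$ and $C$ depend only on
$n$ and $d$.
\end{thm}

The covariance bound in the second part implies the rank condition of \citet{lw18}. That
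part rests on the link between linear kernels and variational inference over affine maps,
studied by \citet{lgbp}, and we include it for comparison.

\subsection{Three Particles Are Hard}\label{sec:hard}

Our main result shows that no such reduction is available for three or more particles.

\begin{thm}\label{thm:main}
Let $n\ge3$ and $0<\eta\le1/2$. There is $h_0=h_0(n,d,\eta)>0$ for which the following
holds. Suppose that either
\begin{itemize}
\item[(a)] $h>0$ is arbitrary and $\ell=d-n(n-1)$, or
\item[(b)] $h\le h_0$ and $\ell=\lceil(d-2)/4\rceil$.
\end{itemize}
If $\ell\ge2$, there are $c,C>0$, depending on $n,d,h,\eta$, such that for all sufficiently
small $\eps$,
\[
c\,\eps^{-(\ell-1)}\ \le\ \cost(\eps)\ \le\ C\,\eps^{-d}.
\]
Every target used in the lower bound has an exact fixed point whose $n$ particles are at
mutual distances at least $c$. The lower bound remains true if the output only needs three
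particles at mutual distances greater than $C\eps$.
\end{thm}

In particular, no solver has a guarantee of the form $C(n,d,h)\,\eps^{-a}$ with $a$
independent of $d$. This covers SVGD with any step sizes, its accelerated and Newton-type
variants, and methods that add noise or restart. By rescaling, case (b) also applies to any
given bandwidth and any $n\ge3$, for targets close to $\mathcal N(0,\sigma^2I)$ with
$\sigma$ large.

\paragraph{Remark}
The theorem concerns $\eps\to0$ with $n$ and $d$ fixed, and its constants are not explicit.
Some smallness of $\eps$ in terms of $n$ is necessary. The residual
$\max_i|\phi_X(x_i)|$ is at most the kernelized Stein discrepancy of the particles, so
independent samples from $p$ already have residual $O(n^{-1/2})$.

\subsection{Soft Fixed Points}\label{sec:soft}

We first describe the mechanism and then state the two propositions that implement it.

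\medskip\noindent\textbf{Large and Asymmetric Responses}~~
For the standard Gaussian, rotating a fixed point gives another fixed point. For a nearly
Gaussian target, a small force on one site should therefore move it a long way, in many
directions. A small change of $\nabla^2V$ near that site can then cancel the restoring force
in those directions. This leaves a flat region of high dimension, in which the position of
the fixed point is decided by the fine structure of $V$.

Flatness alone does not make the problem hard, since it also occurs with two particles. The
second ingredient is that the response of a site is generically \emph{not symmetric} once
there are three sites. Although we can only add a gradient to the equation, the asymmetry
turns it into a field $\nabla u+g\,e$ on the flat region, where $e$ is a fixed vector and
$u,g$ are functions that we choose independently. One free component is enough to carry a
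zero to the end of any hidden path.

\medskip\noindent\textbf{Preparing the Target}~~
We begin by removing degeneracies. For given multiplicities, we regard $G$ as a function of
the sites $X$ and of an arbitrary block-diagonal symmetric matrix $H$.

\begin{defn}\label{def:regular}
A potential is \emph{regular} if it has finitely many fixed points, no two of them share a
site, and the following hold at every site $i$ of every fixed point.
\begin{itemize}
\item[(R1)] The Jacobian of $y\mapsto\phi_X(y)$ at $x_i$ is invertible.
\item[(R2)] $M$ and $G_{ii}$ are invertible.
\item[(R3)] $G_{ii}-G_{ii}^\top$ has the largest rank that it attains over all $(X,H)$ with
these multiplicities. This rank is positive if $r\ge3$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:generic}
If $d\ge2$, every $V\in\V_{1/4}$ is a limit of regular potentials in $\|\cdot\|_*$.
\end{lem}

\begin{defn}
An invertible $d\times d$ matrix $P$ is \emph{$(\ell,\alpha)$-soft} if there is a
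$d\times\ell$ matrix $Q$ with orthonormal columns such that $Q^\top PQ$ is symmetric and
invertible, and
\[
\|(Q^\top PQ)^{-1}\|<\alpha,\qquad (P-P^\top)Q\ne0 .
\]
\end{defn}

\begin{prop}\label{prop:soft}
Under the hypotheses of Theorem~\ref{thm:main}, there is a regular $V\in\V_{\eta/4}$ that has
a fixed point with $n$ sites, and such that every fixed point with at least three sites has
a site whose response is $(\ell,\eta/2)$-soft.
\end{prop}

\noindent\textbf{Hiding a Path}~~
If we add a function $f$ to $V$ near a site with response $P$ and eliminate the other sites,
the equation for the displacement $y$ of that site is, to first order,
$P^{-1}y+\nabla f(y)=0$. The next result shows that this equation can encode any path
instance. It does not involve SVGD.

\begin{prop}\label{prop:local}
Let $P$ be $(\ell,\alpha)$-soft, with $\ell\ge2$. There are $c,C>0$ such that to every path
instance on $\{0,\dots,L\}^\ell$ we can assign a smooth $f:\R^d\to\R$, supported in
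$\{|y|\le CL\}$ and with $\|\nabla^2f\|\le\alpha$, so that:

1) near any given point, $f$ is determined by $C$ queries to the instance;

2) from any $y$ with $|P^{-1}y+\nabla f(y)|\le c$, the sink can be found with $C$ queries.
\end{prop}

To prove Theorem~\ref{thm:main}, we take $L$ of order $1/\eps$ and plant a scaled copy of the
same instance at every fixed point with at least three sites. A change of coordinates removes
the nonlinear terms exactly.

\section{Conclusion}

The moment matching view allows the SVGD equations to be handed to any solver, but for the
RBF kernel no solver avoids the curse of dimensionality at high accuracy. For a fixed number
$n\ge3$ of particles, the optimal exponent of $1/\eps$ is $d-O(1)$, even for targets that are
almost Gaussian. For linear features it is at most $2$. The choice of kernel therefore
decides both which moments are matched and whether they can be matched efficiently.

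Our proof leaves open the case where $n^2$ exceeds $d$ and the bandwidth is not small. It does
not treat the median heuristic or random features, and the third derivatives of our hard
targets grow as $\eps\to0$. It would be useful to know which feature sets beyond the linear
ones admit an exponent independent of the dimension.

\begin{thebibliography}{99}

\bibitem[Abraham and Marsden(1978)]{am}
R.~Abraham and J.~E. Marsden.
\emph{Foundations of Mechanics}. Benjamin/Cummings, second edition, 1978.

\bibitem[Balasubramanian et~al.(2026)]{bbk}
K.~Balasubramanian, S.~Banerjee, and A.~Korba.
Uniform-in-time propagation-of-chaos for Stein variational gradient descent.
arXiv:2607.00149, 2026.

\bibitem[Banerjee et~al.(2025)]{bbg}
S.~Banerjee, K.~Balasubramanian, and P.~Ghosal.
Improved finite-particle convergence rates for Stein variational gradient descent.
In \emph{ICLR}, 2025.

\bibitem[Bernasconi et~al.(2026)]{bcch}
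M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender.
Min-max optimization requires exponentially many queries.
arXiv:2605.13806, 2026.

\bibitem[Cerf(1970)]{cerf}
J.~Cerf.
La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le
th\'eor\`eme de la pseudo-isotopie. \emph{Publ. Math. IH\'ES}, 39, 1970.

\bibitem[Chen and Teng(2007)]{chenteng}
X.~Chen and S.-H. Teng.
Paths beyond local search: a tight bound for randomized fixed-point computation.
In \emph{FOCS}, 2007. Theorem numbers refer to arXiv:cs/0702088.

\bibitem[Daskalakis et~al.(2021)]{dsz}
C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis.
The complexity of constrained min-max optimization. In \emph{STOC}, 2021.

\bibitem[Dwivedi et~al.(2019)]{dcwy}
R.~Dwivedi, Y.~Chen, M.~J. Wainwright, and B.~Yu.
Log-concave sampling: Metropolis--Hastings algorithms are fast.
\emph{Journal of Machine Learning Research}, 20, 2019.

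\bibitem[Gromov(1986)]{gromov}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Hirsch et~al.(1989)]{hpv}
M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
\emph{Journal of Complexity}, 5, 1989.

\bibitem[Liu and Wang(2016)]{lw16}
Q.~Liu and D.~Wang.
Stein variational gradient descent: a general purpose Bayesian inference algorithm.
In \emph{NeurIPS}, 2016.

\bibitem[Liu and Wang(2018)]{lw18}
Q.~Liu and D.~Wang.
Stein variational gradient descent as moment matching.
In \emph{NeurIPS}, 2018. arXiv:1810.11693.

\bibitem[Liu et~al.(2023)]{lgbp}
T.~Liu, P.~Ghosal, K.~Balasubramanian, and N.~S. Pillai.
Towards understanding the dynamics of Gaussian--Stein variational gradient descent.
In \emph{NeurIPS}, 2023.

\bibitem[Liu et~al.(2026)]{lgln}
Z.~Liu, S.~Ghosh, Y.~Lu, and T.~Nowicki.
Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.

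\bibitem[Shi and Mackey(2023)]{shi}
J.~Shi and L.~Mackey.
A finite-particle convergence rate for Stein variational gradient descent.
In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:easy}}

\begin{proof}
Suppose that a function $\mathcal E$ is bounded below, and that its gradient and Hessian are
bounded on a uniform neighborhood of the sublevel set of the starting point. Gradient descent
with a small constant step then decreases $\mathcal E$ by at least $c|\nabla\mathcal E|^2$ per
step, so it reaches $|\nabla\mathcal E|\le\eps$ in $O(\eps^{-2})$ steps. We apply this twice.

1) Let $\mathcal E=V(x_1)+V(x_2)-\log(1-k(x_1,x_2))$. Differentiation gives
\[
2\phi_X(x_1)=-\nabla_{x_1}\mathcal E-k(x_1,x_2)\nabla_{x_2}\mathcal E,
\]
and likewise for $x_2$. Start from $x_1=0$ and a unit vector $x_2$. On the sublevel set,
$|x_1|,|x_2|\le C$ and $|x_1-x_2|\ge c$. These constants, and the required bounds on
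$\mathcal E$, depend only on $h$.

2) Fix $z_1,\dots,z_n$ with empirical mean $0$ and covariance $I$. For $\det U>0$, put
$x_j=Uz_j+b$ and $\mathcal E(U,b)=\frac1n\sum_jV(x_j)-\log\det U$. Then
\[
\phi_X(y)=-\nabla_b\mathcal E-\big[(\nabla_U\mathcal E)U^\top+(\nabla_b\mathcal E)b^\top\big]y .
\]
The sublevel set of $(I,0)$ lies in a compact subset of $\{\det U>0\}$ that does not depend on
$V$. On it, $\max_i|\phi_X(x_i)|\le C|\nabla\mathcal E|$ and the covariance $UU^\top$ is at
least $cI$.
\end{proof}

\section{Proof of Lemma~\ref{lem:generic}}

We first show that a perturbation with a small gradient cannot create approximate fixed
points in new places or split a site. Its Hessian need not be small.

\begin{lem}\label{lem:loc}
Let $V\in\V_{1/2}$ satisfy (R1) and (R2) at all its fixed points. Then it has finitely many
fixed points, and there is $C$ with the following property. For every $\delta>0$ there is
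$\eps_0>0$ such that, if $V'\in\V_{1/2}$, $\sup|\nabla V'-\nabla V|\le\eps_0$ and
$0\le\eps\le\eps_0$, then:

1) For every $\eps$-fixed point of $V'$ there is a fixed point $(X,m)$ of $V$ such that the
particles form $r$ groups, with $m_i$ particles within $\delta$ of $x_i$. Each group has
diameter at most $C\eps$, and choosing one particle from each group gives sites $X'$ with
$|\Psi_{V'}(X')|\le C\eps$.

2) For every fixed point $(X,m)$ of $V$, the potential $V'$ has an exact fixed point with
multiplicities $m$ within $\delta$ of $X$.
\end{lem}

\begin{proof}
Fix a fixed point $(X,m)$ of $V$. For a configuration close to it, and $\nabla V'$ close to
$\nabla V$, the field $\phi'$ given by \eqref{eq:phi} is $C^1$-close to $\phi_X$ as a function
of $y$. By (R1), $|\phi'(y)-\phi'(y')|\ge c|y-y'|$ on a fixed small ball around each $x_i$.
At an $\eps$-fixed point, each group therefore has diameter at most $2\eps/c$. Merging each
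group into one of its particles changes the residual by $O(\eps)$, because $\nabla V'$ is
$2$-Lipschitz. Since $(K\mm)^{-1}$ is bounded near $X$, we get $|\Psi_{V'}(X')|\le C\eps$.

Take $V'=V$ and $\eps=0$. Nearby fixed points then have the same multiplicities, and since $M$
is invertible they equal $X$. So the fixed points are isolated in the compact set
$\mathcal B^n$, and are finite in number. By compactness again, every $\eps$-fixed point of
$V'$ is close to one of them when $\eps_0$ is small. This proves 1). For 2), $\Psi_V$ has
Brouwer degree $\pm1$ on a small ball around $X$, and a uniformly small perturbation preserves
the degree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We add two auxiliary conditions:
\begin{itemize}
\item[(R4)] $G_{ij}\ne0$ for all $i\ne j$.
\item[(R5)] $R(X)$ changes if $m$ is replaced by any other multiplicities on the same sites
with sum $n$.
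\end{itemize}

\emph{Step 1: the conditions hold for almost every $(X,H)$.}
At a fixed point,
\[
n\phi_X(y)=\sum_jm_jk(x_j,y)\big[h^{-2}(y-x_j)-R_j(X)\big],
\]
so (R1) can be read as a condition on $X$ alone. After clearing powers of $\det M$, each of
(R1)--(R5) says that certain vector-valued analytic functions of $(X,H)$ do not vanish. The
space of distinct sites is connected because $d\ge2$. It is therefore enough to show that none
of these functions is identically zero.

If some sites are sent to infinity, away from each other, their components of $R$ tend to zero.
The remaining components converge, with their derivatives, to those of the smaller system.
When all sites are far apart, the Jacobian in (R1) thus tends to $m_iI/(nh^2)$. For two sites,
solving \eqref{eq:R} gives
\begin{equation}\label{eq:two}
R_1=\frac{K_{12}\,(m_2/m_1+K_{12})}{h^2(1-K_{12}^2)}\,(x_1-x_2).
\end{equation}
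This depends on $x_2$ and determines $m_2/m_1$. Hence $A_{ij}\not\equiv0$ for $i\neq j$, and
(R5) holds somewhere for each alternative choice of multiplicities.

Next we show that $A_{11}$ is not always symmetric if $r\ge3$. It suffices to take $r=3$. By
\eqref{eq:R},
\[
m_1R_1=\sum_{j=2,3}m_jK_{1j}\big[h^{-2}(x_1-x_j)-R_j\big].
\]
The terms $K_{1j}(x_1-x_j)$ are gradients in $x_1$. Take orthonormal vectors $e_1,e_2$, put
$x_2=0$, $x_3=e_1$ and $x_1=t(e_2-e_1)$, and let $t\to\infty$. Then $K_{13}/K_{12}\to0$, the
derivatives of $R_2,R_3$ in $x_1$ tend to zero, $R_3$ stays bounded, and $R_2\to\gamma e_1$
with $\gamma\ne0$ by \eqref{eq:two}. So, up to a symmetric matrix,
\[
m_1A_{11}=m_2h^{-2}K_{12}\,t\,\big[\gamma\,e_1(e_2-e_1)^\top+o(1)\big],
\]
which is not symmetric for large $t$.

Finally, for $H=tI$ with $t$ large, $G=t^{-1}I+t^{-2}A+O(t^{-3})$. This gives (R2), (R4) and
the positivity in (R3). The maximal rank in (R3) is attained wherever a suitable minor is
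nonzero.

\emph{Step 2: the conditions hold at all fixed points of a nearby potential.}
Let $V_a=V+\chi\pi_a$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near
$\mathcal B$, and $\pi_a$ is the polynomial of degree at most $3n$ with a small coefficient
vector $a$. These polynomials realize arbitrary gradients and Hessians at any $n$ distinct
points. For each $m$, the map $(X,a)\mapsto(X,\Psi_{V_a}(X),H)$ is therefore a submersion. So
$\mathcal S=\{(X,a):\Psi_{V_a}(X)=0\}$ is a manifold of the same dimension as the space of
coefficients, and $(X,a)\mapsto(X,H)$ is a submersion on $\mathcal S$. By Step 1, the points of
$\mathcal S$ violating a condition form a null set. Its image under the smooth projection
$(X,a)\mapsto a$ is null too. There are finitely many $m$, so almost every small $a$ gives
(R1)--(R5) at all fixed points. By Lemma~\ref{lem:loc}, there are finitely many of them.

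\emph{Step 3: separating the sites.}
Under a further perturbation that is small in $\|\cdot\|_*$, Lemma~\ref{lem:loc} and the
inverse function theorem show that each fixed point moves slightly and no new ones appear.
Conditions (R1)--(R5) persist, and distinct sites stay distinct. Suppose that two fixed points
$X$ and $X'$ share a site $x_i$. By (R5) their sets of sites differ, so we may assume that $X$
has a site $x_j$ that is not a site of $X'$. Add a small bump function supported near $x_j$,
with gradient $b$ at $x_j$, where $G_{ij}b\ne0$. This leaves $X'$ unchanged and moves the site
$x_i$ of $X$. The number of coincidences decreases, and finitely many such steps remove them
all.
\end{proof}

\section{Proof of Proposition~\ref{prop:soft}}

In this section, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $d$. For case (b)
we need to know that a narrow kernel gives an almost symmetric linearization.

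\begin{lem}\label{lem:narrow}
As $h\to0$, the skew-symmetric part of $\mm^2A$ tends to zero, uniformly over all fixed points
of all $V\in\V_{1/2}$.
\end{lem}

\begin{proof}
Move the origin to the minimizer of $V$. For each of the $n$ particles put $y_j=x_j/h$ and
$S_j=h\nabla V(hy_j)$. The map $y_j\mapsto S_j$ is $2h^2$-Lipschitz, and
$|S_j|\ge h^2|y_j|/2$. With $k_{ij}=e^{-|y_i-y_j|^2/2}$, the fixed point equation is
\begin{equation}\label{eq:scaled}
\sum_jk_{ij}S_j=\sum_jk_{ij}(y_i-y_j).
\end{equation}
Let $\lambda=3\sqrt{\log(1/h)}$, and let $y_1$ have the largest norm. Join two particles when
their distance is at most $\lambda$, and sum \eqref{eq:scaled} over the connected component
$\mathcal I$ of particle $1$. On the right, the terms with $i,j\in\mathcal I$ cancel. Hence
\[
h^2\big(|y_1|/2-2n\lambda\big)\le\Big|\sum_{i,j\in\mathcal I}k_{ij}S_j\Big|
\le n^2h^4\big(\lambda+2h^2|y_1|\big),
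\]
so $|y_1|=O(\lambda)$ for small $h$. Let $\tilde O$ hide powers of $\lambda$. Then
$S_j=\tilde O(h^2)$. Taking the inner product of \eqref{eq:scaled} with $y_i$ and summing gives
$\sum_{i,j}k_{ij}|y_i-y_j|^2=\tilde O(h^2)$. So every pair has either $|y_i-y_j|=\tilde O(h)$ or
$k_{ij}=\tilde O(h^2)$.

The field $y\mapsto\sum_je^{-|y-y_j|^2/2}(y-y_j-S_j)$ vanishes at all particles. Within distance
$\tilde O(h)$ of any particle, its Jacobian is a positive integer multiple of $I$ plus $o(1)$, so
it is injective there. Pairs of the first kind therefore coincide.

Now pass to sites, and let $F_i=\sum_jm_jK_{ij}(y_i-y_j)$. The quantities $K-I$ and $F$, and
their first derivatives in $y$, are $\tilde O(h^2)$. Since $h\mm R=K^{-1}F$, we get
\[
h^2\mm^2A=\partial_y(\mm F)+\tilde O(h^4).
\]
The first term is symmetric, because $\mm F$ is the gradient of $-\sum_{i<j}m_im_jK_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
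Let $\rho>0$ be sufficiently small in terms of $n,d,\eta$.

\emph{Step 1: a fixed point with $n$ sites.}
Let $X$ be a planar regular $n$-gon centered at the origin. The matrix $K$ is circulant, so
$D=\kappa_0I$ and $KX=\kappa_1X$ with $\kappa_0,\kappa_1>0$. Thus
$R(X)=h^{-2}(\kappa_0/\kappa_1-1)X$. As the radius tends to $0$, we have $\kappa_0\to n$ and
$\kappa_1\to0$. As it tends to infinity, both tend to $1$. For some radius, therefore, $R(X)=X$,
and $X$ is a fixed point of $V_0$. Adding a small multiple of $|x-x_i|^2$ near each $x_i$
preserves this fixed point and makes $M$ invertible. Lemma~\ref{lem:generic} then gives a regular
$V_1\in\V_\rho$ that has a fixed point with $n$ sites.

\emph{Step 2: a symmetric model of $M$.}
Put $\Delta=D\mm$ in case (a) and $\Delta=\mm^2$ in case (b). The diagonal entries $\Delta_i$ lie
in $[1,n^2]$. Let
\[
\widehat M=\Delta^{1/2}M\Delta^{-1/2}=H-\Delta^{1/2}A\Delta^{-1/2}.
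\]
The diagonal blocks of $\widehat M^{-1}$ are the responses $G_{ii}$.

In case (a), let $N=H-\Delta^{1/2}W\Delta^{-1/2}$. This is symmetric, because
$\Delta W=h^{-2}(DK^{-1}D-\Delta)$. The difference $A-W$ comes from differentiating $W$, which
depends on $X$ only through the pairwise distances. Hence
\begin{equation}\label{eq:casea}
\operatorname{rank}(\widehat M-N)\le s:=n(n-1)/2 .
\end{equation}
In case (b), let $N$ be the symmetric part of $\widehat M$. By Lemma~\ref{lem:narrow}, we can
choose $h_0$ so that, for $h\le h_0$ and at every fixed point of every potential in $\V_{1/2}$,
\begin{equation}\label{eq:caseb}
\|\widehat M-N\|\le\rho^2 .
\end{equation}
In both cases, $N-H$ is a continuous function of $X$. We write $N^{(i)}$ for $N$ with the rows
and columns of site $i$ deleted.

\emph{Step 3: bounding the inverses.}
We construct a regular $V\in\V_{4\rho}$, with a fixed point with $n$ sites, such that
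\begin{equation}\label{eq:inv}
\|N^{-1}\|\le C/\rho,\qquad\|(N^{(i)})^{-1}\|\le C/\rho\quad(1\le i\le r)
\end{equation}
at every fixed point with $r\ge3$. We prescribe the Hessians by a rapidly oscillating
perturbation, a device borrowed from convex integration \citep{gromov}. It may create new fixed
points, but they will all satisfy \eqref{eq:inv}.

Take a fixed point $X$ of $V_1$ with $r\ge3$. As $\Sigma$ ranges over the diagonal sign matrices
of size $rd$, the matrices $N+\rho\Sigma$ and their submatrices with one site deleted have at
most $\nu=2^{nd}(n+1)nd$ eigenvalues in total. Put $c_0=1/(8\nu)$. We can choose
$t\in[-\frac12,\frac12]$ so that no matrix $N+\rho(\Sigma+tI)$, and none of these submatrices of
it, has an eigenvalue in $[-2c_0\rho,2c_0\rho]$. Indeed, each eigenvalue excludes an interval of
$t$ of length $4c_0$.

Let $\omega:\R\to\R$ be periodic, $C^1$ and piecewise quadratic, with $\omega''\in\{t-1,t+1\}$. It
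exists because these two values have opposite signs. Near each site $x_i$, add to $V_1$ the
function
\[
\chi(x-x_i)\Big[\rho\tau^2\sum_{j=1}^d\omega(x^j/\tau)+b_i^\top(x-x_i)\Big].
\]
Here $x^j$ is the $j$th coordinate, and $\chi$ is a smooth cutoff equal to $1$ near $0$, narrow
enough that its translates to the sites of all fixed points of $V_1$ have disjoint supports. As
$\tau$ and $b=(b_i)$ tend to zero, the gradient of the added function tends to zero uniformly, and
its Hessian eventually has norm at most $2\rho$.

Fix a compact neighborhood $\mathcal K$ of $X$, near which all these cutoffs equal $1$, and on
which the matrix $N$ computed from $V_1$ varies by at most $c_0\rho/2$. Then fix a small $\tau$.
Let $\mathcal Z\subset\mathcal K$ be the set where some coordinate of some site, divided by
$\tau$, is a break point of $\omega$. It lies in finitely many hyperplanes. On $\mathcal K$, the
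new map $\Psi$ is a fixed Lipschitz map plus $b$, and the Lipschitz image of $\mathcal Z$ is null.
So we can choose an arbitrarily small $b$ for which $|\Psi|$ is bounded below on a neighborhood
of $\mathcal Z$.

Do this for every fixed point of $V_1$ with $r\ge3$. Then mollify each $\omega$ at a sufficiently
fine scale, and apply Lemma~\ref{lem:generic} with a sufficiently small perturbation. The result
is a regular $V\in\V_{4\rho}$ for which $\Psi_V$ still has no zero near the sets $\mathcal Z$. By
Lemma~\ref{lem:loc} applied to $V_1$, the potential $V$ has a fixed point with $n$ sites, and each
of its fixed points with $r\ge3$ lies in one of the sets $\mathcal K$, with the corresponding
multiplicities. Away from $\mathcal Z$, mollification has not changed $\omega''$. The new matrix
$N$ is therefore within $c_0\rho$ of one of the matrices $N+\rho(\Sigma+tI)$ above. This proves
\eqref{eq:inv}.

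\emph{Step 4: the model has a large response.}
Consider a fixed point of $V$ with $r\ge3$. Move the origin to the minimizer of $V$, let $x_1$ be
a site of largest norm, and put $e=x_1/|x_1|$. Then
\[
H=I+O(\rho),\qquad R_i=\nabla V(x_i)=x_i+O(\rho|x_1|).
\]
Let $y\in\R^d$ in case (a), and let $y\perp e$ in case (b). We claim that there is
$v\in(\R^d)^r$ with
\begin{equation}\label{eq:null}
v_1=y,\qquad|v|\le C|y|,\qquad|Nv|\le C\rho|y| .
\end{equation}
In case (a), put $\xi_i=e^\top x_i/|x_1|$. Since $WX=R$, we have $W\xi=\xi+O(\rho)$, and
$v_i=(\Delta_i/\Delta_1)^{1/2}\xi_iy$ satisfies \eqref{eq:null}. In case (b), put
$\Xi=(ye^\top-ey^\top)/|x_1|$. Since $R$ commutes with rotations, $A(\Xi x_i)_i=(\Xi R_i)_i$. So
$v_i=(\Delta_i/\Delta_1)^{1/2}\Xi x_i$ has $|\widehat Mv|\le C\rho|y|$, and \eqref{eq:null}
follows from \eqref{eq:caseb}.

Let $P_0=(N^{-1})_{11}$, whose inverse is the Schur complement of $N^{(1)}$ in $N$. Let $z$ be
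$Nv$ with its first block deleted. Completing the square gives
\[
y^\top P_0^{-1}y=v^\top Nv-z^\top(N^{(1)})^{-1}z .
\]
By \eqref{eq:inv} and \eqref{eq:null}, this is at most $C\rho|y|^2$ in absolute value. Call an
eigenvalue \emph{large} if its modulus is at least $1/(C\rho)$, with this $C$. In case (a), all
$d$ eigenvalues of $P_0$ are large. In case (b), the bound holds on a hyperplane, so at least
$d-2$ are large, by interlacing.

\emph{Step 5: choosing $Q$.}
Let $P=G_{11}$. In case (a), $P-P_0$ has rank at most $s$ by \eqref{eq:casea}. The compressions
of $P$ and $P_0$ to $\ker(P-P_0)$ agree. By interlacing, this symmetric compression has at least
$d-2s=\ell$ large eigenvalues. Take $\ell$ corresponding orthonormal eigenvectors as the columns
of $Q$.

In case (b), \eqref{eq:caseb} and \eqref{eq:inv} give $\|P-P_0\|=O(1)$. At least $(d-2)/2$ large
eigenvalues of $P_0$ have the same sign. On the span of their eigenvectors, $y^\top Py$ has that
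sign and has modulus at least $|y|^2/(2C\rho)$. Every skew-symmetric form vanishes on some
subspace of at least half the dimension. So this span contains an $\ell$-dimensional subspace on
which the form $P-P^\top$ vanishes. Take an orthonormal basis of it as the columns of $Q$.

In both cases $Q^\top PQ$ is symmetric, and its inverse has norm at most $2C\rho<\eta/2$. It may
happen that $(P-P^\top)Q=0$. By (R3), some vector $a$ has $(P-P^\top)a\ne0$. Add a small multiple
of $a$ to the first column of $Q$, and orthonormalize. The form $P-P^\top$ still vanishes on the
new span, because the other $\ell-1$ spanning vectors lie in its kernel. The strict norm bound
persists by continuity, and now $(P-P^\top)Q\neq0$. Thus $P$ is $(\ell,\eta/2)$-soft. Taking
$4\rho\le\eta/4$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}

We first encode a path instance in a field that is a gradient in all directions but one.

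\begin{lem}\label{lem:wire}
Let $\ell\ge2$, let $T'$ be a symmetric invertible $\ell\times\ell$ matrix, and let $e$ satisfy
$e^\top T'^{-1}e\ne0$. Put $u_*(w)=\frac12w^\top T'w$. There are $c,C>0$ and an affine bijection
of $\R^\ell$, by which we place the grid in $\R^\ell$, with the following property. To every path
instance we can assign smooth $u,g:\R^\ell\to\R$ such that:

1) $u(0)=0$ and $|\nabla u-\nabla u_*|\le CL$, while $\nabla^2u$, $g$, $\nabla g$ and $\nabla^2g$
are bounded by $C$;

2) near any $w$, the functions $u$ and $g$ are determined by $L$ and by the edges at the vertices
within distance $C$ of $w$;

3) $|\nabla u(w)+g(w)e|\ge c$ unless $w$ is within distance $C$ of the sink.
\end{lem}

\begin{proof}
Up to constants, the statement is unchanged by linear changes of coordinates (with $e$
transforming as a gradient), by rescaling $e$, and by changing the signs of $u_*,u,g$ together.
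By the hypothesis on $e$, we may therefore assume that $w=(q,z)\in\R\times\R^{\ell-1}$, that
$e=(1,0)$, and that $u_*=\frac12(q^2+z^\top Jz)$ for a diagonal sign matrix $J$. We will make the
path a curve of critical points of the functions $u(q,\cdot)$, and use $g$ to make the
$q$-component of the field negative along it.

\emph{The background.}
Let $L'=\ell L+20$. Choose a smooth even function $a$ with $a(0)=0$ and $|a''|\le C$ as follows.
On $[0,1]$ it does not depend on $L$, with $a'(t)=t$ near $0$ and $0<a'\le1$ on $(0,1]$. Further,
$a'=1$ on $[1,L']$, $a'\ge1$ beyond $L'$, and $a'(t)=t$ for $t\ge2L'$. Put
\[
u_0(q,z)=a(q)+\sum_jJ_{jj}\,a(z_j).
\]
Then $|\nabla u_0-\nabla u_*|\le CL$ and $|\nabla u_0(w)|\ge c\min\{|w|,1\}$. On $[1,L']^\ell$,
the function $u_0$ is affine, with a gradient that does not depend on $L$.

\emph{The curve.}
Let $b_j=(1,e_j)$ for $j<\ell$, where the $e_j$ are the coordinate vectors of $\R^{\ell-1}$, and
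let $b_\ell=(1,0)$. Place the vertex $v$ at $(10,\dots,10)+\sum_jv_jb_j$. The grid then lies well
inside the box where $u_0$ is affine. Along each directed edge, $q$ either increases or
decreases, and we call the edge \emph{rising} or \emph{falling}. Give the first vertex of the path
an extra rising incoming edge in the direction $b_\ell$. Join $(-1,0)$ smoothly to the midpoint of
this edge by a fixed arc, which is a graph over $q$ and has $z=0$ for $q\le1$.

For each vertex that has an incoming and an outgoing edge, its \emph{tile} is the arc between
their midpoints. Up to translation, there are finitely many tiles. We round the corner of each
tile in a small neighborhood of its vertex, as described below. The initial arc and the tiles
together form a smooth embedded curve $\Gamma$, possibly with closed components. Its ends are
$(-1,0)$ and the midpoint of the edge entering the sink.

\emph{A function with critical curve $\Gamma$.}
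We construct $U$ near $\Gamma$ such that $\{\nabla_zU=0\}$ is exactly $\Gamma$, continued slightly
past its two ends. Let $J^+=J$, and let $J^-$ be $J$ with its first sign reversed. For $q\le1/2$,
put $U=u_0$. Near the midpoint $\bar w$ of an edge $z=z(q)$, put
\[
U=u_0(\bar w)+\tfrac12(z-z(q))^\top J^\pm(z-z(q)),
\]
with $J^+$ on rising edges and $J^-$ on falling edges.

We use the following interpolation. Suppose that an arc is a graph $z=z(q)$, and that $U$ is given
near both its ends, with $\nabla_zU=0$ on the arc and with invertible Hessians $\nabla_z^2U$ of the
same signature. Invertible symmetric matrices of a given signature form a connected open set, so
these Hessians extend to a smooth path $J(q)$ of such matrices. Blend the given functions with
$\frac12(z-z(q))^\top J(q)(z-z(q))$ by a partition of unity in $q$ alone. Along the whole arc, the
result has $\nabla_zU=0$ and $\nabla_z^2U=J(q)$. By the implicit function theorem, $\nabla_zU$ has
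no other zeros near the arc.

This handles the initial arc. It also handles each tile whose two edges both rise or both fall,
which we round to a smooth graph over $q$.

In the remaining tiles, one edge rises and the other falls. Translate the vertex to $0$, and assume
that both edges lie in $q\le0$; the other case is its reflection. After a shear $z\mapsto z-q\bar z$
and a linear change of $z$, we have coordinates $z=(s,z')\in\R\times\R^{\ell-2}$ in which the edges
are $s=\pm q$, $z'=0$. These changes preserve the zeros of $\nabla_zU$ and the signature of
$\nabla_z^2U$. Let $\mu$ be smooth, with $\mu'<0$, $\mu(0)=0$, and $\mu(q)=q^2$ for $q\le-\delta_0$,
where $\delta_0$ is small. Near the vertex we use the birth--death model of one-parameter Morse
theory \citep{cerf}:
\[
U=u_0(\text{vertex})\pm\big(s^3/3-\mu(q)s\big)+\tfrac12z'^\top J'z',
\]
where $J'$ is $J$ without its first row and column. The set $\{\nabla_zU=0\}$ is the smooth arc
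$\{s^2=\mu(q),\ z'=0\}$, which we take as the rounded corner. On its two branches, $\nabla_z^2U$ has
the signatures of $J^+$ and $J^-$. Choose the sign so that the rising edge gets that of $J^+$, and
interpolate from each branch to the corresponding midpoint.

We make these choices once for each type of tile, for the function $U-u_0(\text{vertex})$. Since
$u_0$ is affine around the grid, $U-u_0$ then depends only on the type of the tile, up to
translation. So there is $\delta_1>0$, independent of $L$ and of the instance, such that $U$ is
defined on the $7\delta_1$-neighborhood of $\Gamma$ and has the required critical set there. On this
neighborhood, $U-u_0$ and its derivatives of order at most three are uniformly bounded.

\emph{The functions $u$ and $g$.}
Convolve the indicators of the $2\delta_1$- and $5\delta_1$-neighborhoods of $\Gamma$ with a fixed
mollifier of radius $\delta_1$, and call the results $\chi_1$ and $\chi_2$. Then $\chi_1=1$ near
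$\Gamma$, and $\chi_2=1$ near the support of $\chi_1$. Define
\[
u=u_0+\chi_2\,(U-u_0),\qquad g=\partial_q(u_0-u)-2\chi_1 .
\]
Properties 1) and 2) follow from the construction, and
\[
\nabla u+g\,e=\big(a'(q)-2\chi_1,\ \nabla_zu\big).
\]
Suppose that this vanishes at $w$. If $\chi_1(w)=0$, then $q=0$. There $u=u_0$, so $z=0$ as well,
which contradicts $\chi_1(0)=1$. If $\chi_1(w)>0$, then $u=U$ near $w$, so $w$ lies on $\Gamma$ or on
its continuation past an end. On $\Gamma$, the first component is $a'(q)-2<0$. Past the end
$(-1,0)$, it is negative because $a'(q)<0$. Hence $w$ is near the sink.

It remains to make this uniform. Off the support of $\chi_2$, the field is $\nabla u_0$ and
$|w|\ge\delta_1$, so its norm is bounded below. Away from the sink, the support of $\chi_2$ is
covered by compact pieces, around the initial arc and the tiles, on each of which the field is a
translate of one of finitely many continuous fields without zeros. This proves 3).
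\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $Q$ be as in the definition of softness, and let $T=(Q^\top PQ)^{-1}$, so $\|T\|<\alpha$.

\emph{Step 1: linear algebra.}
The range of $P^\top Q$ is not contained in that of $PQ$. Otherwise $P^\top Q=PQY$ for some matrix
$Y$. Multiplying by $Q^\top$ would give $Y=I$, and so $(P-P^\top)Q=0$. We can therefore choose
$v\in\R^d$ with
\[
v^\top PQ=0,\qquad e:=TQ^\top Pv\ne0 .
\]
For a symmetric $\ell\times\ell$ matrix $S$, put $B(S)=P^{-1}-Q(T-S)Q^\top$. Direct calculation
gives
\begin{equation}\label{eq:alg}
\det B(S)=\frac{\det S}{\det P\,\det T},\qquad v^\top PB(0)=v^\top,\qquad Q^\top PB(0)=0 .
\end{equation}
Choose a symmetric $T'$ close to $T$ such that $e^\top T'^{-1}e\ne0$ and all matrices on the segment
from $T$ to $T'$ are invertible. For $\theta>0$ and $t\in[0,1]$, the matrix
$T_t=(1-t)T+t\theta T'$ is a positive multiple of a matrix on that segment. So $B(T_t)$ is
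invertible.

\emph{Step 2: the function $f$.}
We choose $\theta$ small, and then $\Lambda$ large, independently of $L$ and of the instance. Let
$\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\psi$ be
smooth and compactly supported, with $\psi(t)=t$ on $[-1,1]$. Take $u,g,u_*$ from
Lemma~\ref{lem:wire}. With $w=Q^\top y$, define $f=f_0+f_1$ by
\begin{align*}
f_0(y)&=-\tfrac12\,t(y)\,w^\top(T-\theta T')w,
\qquad t(y)=\chi\Big(\frac1\Lambda\log\frac{|y|}{2\Lambda L}\Big),\quad t(0)=1,\\
f_1(y)&=\theta\,\chi\Big(\frac{|y|}{\Lambda L}\Big)\big[u(w)-u_*(w)+g(w)\,\psi(v^\top y)\big].
\end{align*}
The support of $f$ lies in $\{|y|\le2\Lambda e^{2\Lambda}L\}$, and property 1) follows from
Lemma~\ref{lem:wire}. The first and second derivatives of $t(y)$ are $O(1/(\Lambda|y|))$ and
$O(1/(\Lambda|y|^2))$. Also $|u-u_*|\le CL|w|$. With constants independent of $\theta\le1$ and of
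$\Lambda,L\ge1$, we get
\begin{align*}
P^{-1}y+\nabla f_0&=B(T_{t(y)})\,y+O(|y|/\Lambda), &
\|\nabla^2f_0\|&\le\|T\|+O(\theta+1/\Lambda),\\
|\nabla f_1|&=O(\theta L), & \|\nabla^2f_1\|&=O(\theta).
\end{align*}
In particular, $\|\nabla^2f\|\le\alpha$.

\emph{Step 3: the approximate zeros.}
Put $Z=P^{-1}y+\nabla f(y)$. Once $\theta$ is fixed, the smallest singular value of $B(T_t)$ is
bounded below on $[0,1]$. For large $\Lambda$, the estimates above therefore give $|Z|\ge1$ whenever
$|y|\ge\Lambda L$. For $|y|<\Lambda L$, both cutoffs equal $1$, and
\[
Z=B(0)y+\theta\big[Q(\nabla u+\psi\nabla g)+g\,\psi'\,v\big],
\]
where $\psi$ and $\psi'$ are evaluated at $v^\top y$. By \eqref{eq:alg},
\[
v^\top PZ=v^\top y+\theta\,g\,\psi'\,v^\top Pv,\qquad
TQ^\top PZ=\theta\,\big(\nabla u+\psi\nabla g+g\,\psi'e\big).
\]
Suppose that $|Z|\le\theta^2$. The first identity gives $|v^\top y|\le C\theta<1$, so $\psi'=1$ and
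$|\psi|\le C\theta$. The second then gives $|\nabla u+g\,e|\le C\theta$. These constants do not
depend on $\theta$. For small $\theta$, Lemma~\ref{lem:wire} places $w=Q^\top y$ within bounded
distance of the sink. Querying the vertices near $w$ finds the sink, which proves 2) with
$c=\theta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the constant-rank form of Darboux's theorem \citep[see][]{am}: a smooth closed $2$-form of
constant rank has constant coefficients in suitable smooth local coordinates. After composing with
an affine map, we may assume that the change of coordinates fixes a given point and has derivative
$I$ there.

\begin{proof}
\emph{Upper bound.}
Query an $\eps$-net of the ball $\mathcal B$, which takes $O(\eps^{-d})$ queries. Choose any
$V'\in\V_\eta$ that agrees with the observed gradients and has a spread exact fixed point, and output
that fixed point. Such a $V'$ exists because $V$ is one. The map $\nabla V-\nabla V'$ is
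$1$-Lipschitz and vanishes on the net, so its norm is at most $\eps$ on $\mathcal B$. By
\eqref{eq:phi}, the output is an $\eps$-fixed point of $V$.

\emph{Lower bound, Step 1: eliminating the other sites.}
Let $V$ be given by Proposition~\ref{prop:soft}. Take a fixed point $X$ with $r\ge3$, labeled so that
$P=G_{11}$ is soft. By (R2) and Jacobi's identity for complementary minors, $M$ remains invertible
when site $1$ is deleted. So the position of site $1$ and the components $\Psi_2,\dots,\Psi_r$ of
$\Psi_V$ are local coordinates near $X$. Let $X(y)$ be the configuration with first site $x_1+y$ and
$\Psi_2=\dots=\Psi_r=0$, and let $\beta(y)=\Psi_1(X(y))$. Then $\beta(0)=0$. By the Schur complement
formula, the Jacobian of $\beta$ at $y$ is the inverse of $G_{11}$ evaluated at $X(y)$.

\emph{Step 2: making the equation linear.}
The rank of the closed $2$-form $\mathrm d(\beta\cdot\mathrm dy)$ at $y$ equals that of
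$G_{11}-G_{11}^\top$ at $X(y)$. By (R3) this rank is maximal at $y=0$, so it is constant nearby. By
Darboux's theorem, the form has constant coefficients in some coordinates $\tilde y=y+O(|y|^2)$. In
these coordinates, the $1$-form
\[
\beta\cdot\mathrm dy-(P^{-1}\tilde y)\cdot\mathrm d\tilde y
\]
has coefficients $O(|\tilde y|^2)$. Its exterior derivative is constant and vanishes at $0$, so the
form is closed. Hence, near $0$,
\begin{equation}\label{eq:darboux}
\beta\cdot\mathrm dy=(P^{-1}\tilde y)\cdot\mathrm d\tilde y+\mathrm d\zeta
\end{equation}
for a smooth function $\zeta=O(|\tilde y|^3)$.

\emph{Step 3: planting the instance.}
Fix $\delta>0$ so small that the $\delta$-balls around the sites of all fixed points of $V$ are
disjoint, and that Steps 1 and 2 are valid on them. Let $\varrho>0$ be much smaller than $\delta$.
Given a path instance on $\{0,\dots,L\}^\ell$, take $f$ from Proposition~\ref{prop:local} with
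$\alpha=\eta/2$, supported in a ball of radius $C_1L$. Put $\tau=\varrho/(C_1L)$. With $\chi$ as in
the previous section, add to $V$ near $x_1$ the function
\[
F=-\chi(|\tilde y|/\varrho)\,\zeta(\tilde y)+\tau^2f(\tilde y/\tau).
\]
In the original coordinates, $|\nabla F|=O(\varrho)$ and $\|\nabla^2F\|\le\eta/2+O(\varrho)$,
uniformly in $L$ and the instance.

Do this at every fixed point of $V$ with $r\ge3$, always with the same instance, and call the
resulting potential $V'$. Fix $\varrho$ so small that $V'\in\V_\eta$ and that Lemma~\ref{lem:loc}
applies to $V'$ with our $\delta$. By part 2) of that lemma, $V'$ has an exact fixed point whose $n$
particles are separated by a constant. For small $\eps$, this fixed point is spread.

\emph{Step 4: every spread solution reveals the sink.}
Consider an $\eps$-fixed point of $V'$ with three particles at mutual distances greater than $C\eps$,
where $C$ is the constant of Lemma~\ref{lem:loc}. For small $\eps$, every spread $\eps$-fixed point is
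of this kind. The three particles belong to different groups, so the nearby fixed point $X$ of $V$
has $r\ge3$. Choose one particle from each group to obtain $X'$, and put $y=x_1'-x_1$.

No two fixed points of $V$ share a site, so $V'=V$ near $x_2',\dots,x_r'$. Thus
$\Psi_2,\dots,\Psi_r$ are $O(\eps)$ at $X'$, and $X'=X(y)+O(\eps)$. The first component of
$\Psi_{V'}(X')$ now gives $|\beta(y)+\nabla_yF|=O(\eps)$. By \eqref{eq:darboux}, with gradients taken
in $\tilde y$,
\[
\Big|P^{-1}\tilde y+\nabla\big[(1-\chi(|\tilde y|/\varrho))\,\zeta\big]
+\tau(\nabla f)(\tilde y/\tau)\Big|=O(\eps).
\]
For $|\tilde y|\ge\varrho$, the last term vanishes and the middle term is $O(|\tilde y|^2)$, with a
constant independent of $\varrho$. If $\delta$ was chosen small enough, the left side is then at least
$c\varrho$, which is impossible for small $\eps$. So $|\tilde y|<\varrho$, the middle term vanishes,
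and $\hat y=\tilde y/\tau$ satisfies
\[
|P^{-1}\hat y+\nabla f(\hat y)|=O(\eps/\tau)=O(\eps L).
\]
Take $L=\lfloor c_1/\eps\rfloor$, with $c_1$ small enough for each of the finitely many fixed points
of $V$. By Proposition~\ref{prop:local}, the sink can be found from $\hat y$ with $O(1)$ queries.

\emph{Step 5: counting queries.}
The potential $V$, its fixed points and the coordinate changes do not depend on the instance. By
Proposition~\ref{prop:local}, each query to $V'$ can be answered with $O(1)$ queries to the instance.
An algorithm making $\cost(\eps)$ queries therefore finds the sink, with probability at least $1/2$,
using $O(\cost(\eps)+1)$ queries to the instance. Theorem~\ref{thm:ct} gives
$\cost(\eps)\ge c\,\eps^{-(\ell-1)}$ for all small $\eps$. Step 4 used only a separation of $C\eps$,
which proves the last assertion of the theorem.
\end{proof}

\end{document}
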